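# Sparsest modified Cholesky decomposition of Kronecker structured covariance matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When a data matrix with covariance $\Psi\otimes\Sigma$ is read column by column, its modified Cholesky factor is a Kronecker product. We ask whether reading the entries in an arbitrary order can give a sparser factor than the best separate orderings of rows and columns. For every $\Sigma$ and almost every $\Psi$ with a prescribed Cholesky pattern, it cannot. Yet every nondiagonal $\Psi$ has a partner $\Sigma$ for which it can. The gain can be of the largest possible order: there are well-conditioned Kronecker products of dimension $N$ whose factor has order $N^2$ nonzero entries under all separate orderings, and $O(N)$ under an interleaved one. If each row of the factor must remain a Kronecker product, the best attainable order is $N^{1+1/m}$, for a fixed number $m$ of equally sized components that are dense in every ordering. All results concern exact zeros of population matrices.

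**KEYWORDS** Kronecker structure; modified Cholesky decomposition; variable ordering; sparsity; array data

## 1. Introduction

The dependence in a $p\times q$ data matrix is often described by a separable covariance matrix $\Psi\otimes\Sigma$, in which $\Sigma$ refers to the rows and $\Psi$ to the columns. Further parsimony comes from the modified Cholesky decomposition (MCD) of Pourahmadi [1], which regresses each variable on its predecessors. Dai et al. [2, Theorem 2.1] showed that the Cholesky factor of $\Psi\otimes\Sigma$ is $T_2\otimes T_1$, where $T_1$ and $T_2$ are the factors of $\Sigma$ and $\Psi$, and they based a penalized estimator on this identity. More recently, Zhan and Katzfuss [3] used Kronecker structured sparse inverse Cholesky factors for array data.

The MCD depends on the ordering of the variables, and the case without a natural ordering is left open in [2]. For vector data, a standard choice is the ordering with the sparsest factor; see van de Geer and Bühlmann [4] and Raskutti and Uhler [5]. Let $\nu(\Lambda)$ be the smallest number of nonzero entries, the diagonal included, in the Cholesky factor of $\Lambda$ over all orderings. Ordering rows and columns separately gives

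$$\nu(\Psi\otimes\Sigma)\le\nu(\Psi)\,\nu(\Sigma).\tag{1}$$

This uses only $p!\,q!$ of the $(pq)!$ orderings of the entries. This paper asks whether anything is lost by ignoring the others, that is, whether (1) is an equality.

We have not found this question in the literature, but two lines of work come close. For a single matrix, almost every parameter value with a given Cholesky pattern is faithful to the corresponding directed graph [6], and then no other ordering is sparser [5]. This does not settle (1), because Kronecker products can be unfaithful for all parameter values. If both components are AR(1), for instance, $X_{12}$ and $X_{32}$ are independent given $X_{22}$, although the graph of $T_2\otimes T_1$ does not imply it. In complexity theory, Jukna and Sergeev [7] and Alman et al. [8] factorized Kronecker powers more sparsely than by taking powers of one factorization. Their factors can be chosen freely, whereas a Cholesky factor is determined by the ordering.

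We prove that (1) is an equality as soon as one component is generic relative to the other. We then determine how badly it can fail in three settings: with $\Psi$ fixed, with all components large, and with the rows of the factor required to be Kronecker products. The last two cover array data, the other extension proposed in [2].

Section 2 collects the facts on the MCD that we need. Section 3 gives an explicit example with two columns. The main results are stated in Section 4, and Section 5 concludes. The longer proofs are in the appendices.

As for notation, $A'$ is the transpose of $A$, $A_{QQ}$ is a principal submatrix, and $\delta_{jk}$ is the Kronecker delta. Covariance matrices are positive definite and random variables are centred and jointly normal. A position in a data matrix or array is called a *cell*. The entry in the row named $a$ and column $s$ is $a(s)$. The $2\times2$ correlation matrix with correlation $\rho$ is $\Gamma_\rho$.

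## 2. Modified Cholesky decomposition under a change of ordering

This section describes the rows of the Cholesky factor, distinguishes two kinds of orderings, and introduces the matrices used in our constructions.

### 2.1. Rows of the Cholesky factor

Let $T^\pi$ be the modified Cholesky factor of $\Lambda$ under the ordering $\pi$. If $P$ is the set of predecessors of $x$, the row of $T^\pi$ belonging to $x$ is the unique vector $u$ such that

$$u_x=1,\qquad u\text{ is supported on }P\cup\{x\},\qquad \Lambda u\text{ vanishes on }P.\tag{2}$$

The corresponding linear combination of the variables is the *innovation* of $x$. On $Q=P\cup\{x\}$, the vector $u$ is a positive multiple of column $x$ of $(\Lambda_{QQ})^{-1}$. It follows from (2) that $\nu$ is additive over uncorrelated blocks and is unchanged when variables are rescaled.

### 2.2. Kronecker and multilinear orderings

Let $\Lambda=\Sigma_1\otimes\cdots\otimes\Sigma_m$, where $\Sigma_i$ is $p_i\times p_i$, and put $N=\prod_ip_i$. A *Kronecker ordering* orders each index set separately and then reads the cells lexicographically. By [2, Theorem 2.1], the best such ordering gives exactly $\prod_i\nu(\Sigma_i)$ nonzero entries.

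We call an ordering *multilinear* for $\Lambda$ if each row of $T^\pi$ has the form $u_1\otimes\cdots\otimes u_m$. For matrix data, this says that every innovation is bilinear, as in [2]. Let $\nu_\otimes(\Lambda)$ be the smallest number of nonzero entries over the multilinear orderings. Then

$$N\le\nu(\Lambda)\le\nu_\otimes(\Lambda)\le\prod_{i=1}^m\nu(\Sigma_i)\le N^2.\tag{3}$$

### 2.3. Covariance matrices with hubs and leaves

Take a nonsingular normal vector, whose coordinates we call *hubs*. Take also linear combinations $z_1,\dots,z_r$ of the hubs and a symmetric $r\times r$ matrix $\Theta$. Add variables $y_{kj}$ for $k\le r$ and $j\le h$, called *leaves*, with

$$\operatorname{Cov}(y_{kj},a)=\sqrt\varepsilon\operatorname{Cov}(z_k,a)\ \text{ for each hub }a,\qquad \operatorname{Cov}(y_{kj},y_{lj'})=\delta_{kl}\delta_{jj'}+\varepsilon\Theta_{kl}.\tag{4}$$

The joint covariance matrix $\Sigma$ is positive definite for small $\varepsilon>0$. For a set $A$ of hubs,

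$$\operatorname{Cov}(y_{kj},y_{lj'}\mid A)=\delta_{kl}\delta_{jj'}+\varepsilon\Theta^A_{kl},\qquad \Theta^A_{kl}=\Theta_{kl}-\operatorname{Cov}\{E(z_k\mid A),z_l\}.\tag{5}$$

If $A$ is the set of hubs preceding a leaf, the coefficients of that leaf on earlier leaves are the regression coefficients computed from (5).

When $r=1$ we drop the index $k$. A leaf preceded by $i$ leaves then has the coefficient $\varepsilon\Theta^A/(1+i\varepsilon\Theta^A)$ on each of them. Hence, for $r=1$,

$$\Theta^A\ne0\text{ for all }A\quad\Longrightarrow\quad\nu(\Sigma)\ge h(h+1)/2.\tag{6}$$

## 3. An interleaved ordering for two columns

Within one column, a hub either precedes a leaf or does not. With two columns there is a third possibility, since the hub in the other column is a noisy copy of it. Conditioning on that copy can remove exactly the right amount of correlation among the leaves.

**Theorem 3.1:** *Let $1/2<\rho^2<1$ and $p\ge3$. There is a $p\times p$ covariance matrix $\Omega_\rho$ such that*

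$$\nu(\Omega_\rho)\ge\frac{(p-1)(p-2)}2,\qquad \nu(\Gamma_\rho\otimes\Omega_\rho)\le11p.$$

*Its entries are algebraic over $\mathbb Q(\rho)$, and its eigenvalues lie between positive constants depending only on $\rho$.*

**Proof:** Define $\kappa\in(0,1)$ by $\kappa^2=(2\rho^2-1)/\rho^4$, so that

$$\rho^2(1-\rho^2\kappa^2)=1-\rho^2.\tag{7}$$

In (4), take two hubs $a,b$ with unit variances and correlation $\kappa$, and set $z=a$, $\Theta=\rho^2\kappa^2$, $h=p-2$ and $\varepsilon=1/h$.

The covariance matrix of $(a,b,h^{-1/2}\sum_jy_j)$ does not depend on $h$. It is positive definite, since the Schur complement of the hubs is $\Theta>0$. All remaining eigenvalues of $\Omega_\rho$ equal one. The variance of $E(a\mid A)$ is $0$, $\kappa^2$ or $1$, and never $\Theta$. Thus (6) gives the lower bound.

Now order the cells as

$$b(2),\quad y_1(1),\dots,y_h(1),\quad a(1),\quad y_1(2),\dots,y_h(2),\quad b(1),\quad a(2).$$

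The variable $y_j(1)-\rho\kappa\sqrt\varepsilon\,b(2)$ is uncorrelated with $b(2)$ and with $y_{j'}(1)$ for $j'\ne j$. By (2), it is the innovation of $y_j(1)$.

For the second column, put

$$e_j=\{y_j(2)-\rho y_j(1)\}-\rho^2\kappa\sqrt\varepsilon\,\{b(2)-\rho\kappa a(1)\}.$$

Both expressions in braces are uncorrelated with $a(1)$ and with every $y_{j'}(1)$. Moreover, by (7) and for $j'\ne j$,

$$\begin{aligned}\operatorname{Cov}\{e_j,b(2)\}&=\kappa\sqrt\varepsilon\,\{1-\rho^2-\rho^2(1-\rho^2\kappa^2)\}=0,\\ \operatorname{Cov}\{e_j,y_{j'}(2)\}&=\varepsilon(1-\rho^2)(\Theta-\rho^2\kappa^2)=0.\end{aligned}$$

So $e_j$ is the innovation of $y_j(2)$. The leaf rows contain $2h+4h$ nonzero entries. The four hub rows contain at most $1+(h+2)+(2h+3)+(2h+4)$. The total is at most $11h+10\le11p$. ■

For $p=1000$, every Kronecker ordering gives at least $1{,}495{,}503$ nonzero entries, and the interleaved ordering gives at most $11{,}000$. The two columns together therefore have a far sparser factor than either column has alone.

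## 4. Main results: sparsity of the Cholesky factor

We begin by showing that the cancellation in Section 3 is exceptional. Fix a set $\mathcal E$ of positions below the diagonal of a $q\times q$ matrix. Consider $\Psi=T_2^{-1}D_2(T_2^{-1})'$, where $D_2$ is positive diagonal and $T_2$ is unit lower triangular with off-diagonal support in $\mathcal E$. This family has $q+|\mathcal E|$ free parameters.

**Theorem 4.1:** *Let $\Sigma$ be any covariance matrix. For Lebesgue almost all values of the free parameters, $\nu(\Psi)=q+|\mathcal E|$ and*

$$\nu(\Psi\otimes\Sigma)=\nu(\Psi)\,\nu(\Sigma).$$

*Moreover, $\nu(\Gamma_\rho\otimes\Sigma)=3\nu(\Sigma)$ for all but finitely many $\rho$, and the exceptions are algebraic over the field generated by the entries of $\Sigma$.*

Appendix 2 contains the proof. For $p=1$ this is the known statement about a single matrix [5,6]. Nothing is assumed about $\Sigma$, but the exceptional set depends on it. The next result shows that every nondiagonal $\Psi$ is exceptional for some $\Sigma$. Let $\iota(\Psi)$ be the number of variables that are uncorrelated under $\Psi$ with all the others.

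**Theorem 4.2:** *Let $\Psi$ be $q\times q$ with $\iota(\Psi)=0$. For each $p>3q$ there is a $p\times p$ covariance matrix $\Sigma$, with eigenvalues in $[1/4,2]$, such that*

$$\nu(\Sigma)\ge(p-3q)^2/2,\qquad\nu(\Psi\otimes\Sigma)\le7q^3p.$$

*Consequently, every covariance matrix $\Psi$ satisfies*

$$\inf_\Sigma\frac{\nu(\Psi\otimes\Sigma)}{\nu(\Sigma)}=\iota(\Psi),\tag{8}$$

*where the infimum is over covariance matrices of all sizes. In particular, equality holds in (1) for all $\Sigma$ if and only if $\Psi$ is diagonal.*

The proof is given in Appendix 3. The first part covers the AR(1) and compound symmetry matrices used in the simulations of [2]. There $\Psi$ is fixed while $\Sigma$ grows. We next let all components be large and dense.

**Theorem 4.3:** *Fix $m\ge2$. For each even $p\ge6$ there are $p\times p$ covariance matrices $\Sigma_1,\dots,\Sigma_m$, with eigenvalues between positive constants independent of $p$, such that*

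$$\nu(\Sigma_i)\ge\tfrac38(p-4)^2\ \text{ for all }i,\qquad \nu(\Sigma_1\otimes\cdots\otimes\Sigma_m)\le(11/2)^mp^m.$$

**Proof:** Choose algebraically independent $\rho_1,\dots,\rho_m\in(3/4,1)$ and put $\rho_{m+1}=\rho_1$. Take $\Omega_{\rho_i}$ of size $p/2$ from Theorem 3.1, and set $\Sigma_i=\Gamma_{\rho_{i+1}}\otimes\Omega_{\rho_i}$.

Since $\rho_{i+1}$ is transcendental over the entries of $\Omega_{\rho_i}$, Theorem 4.1 gives $\nu(\Sigma_i)=3\nu(\Omega_{\rho_i})\ge\frac32(p/2-2)^2$. After relabelling the cells, $\bigotimes_i\Sigma_i$ equals $\bigotimes_i(\Gamma_{\rho_i}\otimes\Omega_{\rho_i})$. The upper bound follows from (1) and Theorem 3.1. ■

Thus every Kronecker ordering gives order $N^2$ nonzero entries, while another ordering gives $O(N)$. By (3), no gap of larger order is possible.

This bears on the comparison of rates in [2, Section 4]. The squared error bound there is proportional to $s_1s_2$, the product of the numbers of nonzero off-diagonal entries of $T_1$ and $T_2$. It is compared with the bound of Jiang [9], which is proportional to the number of such entries in the full factor. For $m=2$, the matrices of Theorem 4.3 satisfy the eigenvalue condition (C1) of [2]. The first quantity has order $p^4$ in every Kronecker ordering, while the second is $O(p^2)$ in a suitable ordering. The comparison of these two upper bounds can therefore be reversed by reordering.

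The innovations in Section 3 are not bilinear. Our last result determines how much can be gained if their product form is kept.

**Theorem 4.4:** *(a) For all covariance matrices $\Sigma_1,\dots,\Sigma_m$,*

$$\nu_\otimes(\Sigma_1\otimes\cdots\otimes\Sigma_m)\ge N\max_i\frac{\nu(\Sigma_i)}{p_i}.$$

*(b) For each $m\ge2$ there are constants $c_m,C_m>0$ such that, for infinitely many $p$, some $p\times p$ covariance matrix $\Sigma$ with eigenvalues in $[1/2,2]$ satisfies*

$$\nu(\Sigma)\ge c_mp^2,\qquad\nu_\otimes(\Sigma^{\otimes m})\le C_mp^{m+1}.$$

Hence, for equally sized components with $\nu(\Sigma_i)$ of order $p^2$, multilinear orderings can reduce the count from order $N^2$ to order $N^{1+1/m}$, and no further. Appendix 4 gives the proof.

The idea of (b) is easiest to see for $m=2$. The variables of $\Sigma$ form three consecutive levels. Levels $\{1,2\}$ can be arranged at a cost of $O(p)$ nonzero entries, and so can $\{2,3\}$ and $\{2\}$. Level 1 or level 3 alone costs $O(p^2)$. We read the data matrix in the five blocks

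$$\{1,2\}\times\{1\},\quad\{1\}\times\{2,3\},\quad\{2\}\times\{2\},\quad\{3\}\times\{1,2\},\quad\{2,3\}\times\{3\}.$$

No block has two expensive sides, so the total is $O(p^3)$. This pinwheel is the tiling behind the orthogonal product basis of Bennett et al. [10]. Lemma A.2 supplies a tiling with the properties we need for every $m$.

## 5. Conclusion

Ordering rows and columns separately gives the sparsest Cholesky factor whenever one component is generic in the sense of Theorem 4.1. This supports searching over separate orderings when the method of [2] is applied to unordered variables. The guarantee is not uniform. It fails for every nondiagonal $\Psi$ with a suitable partner, and the loss can be the whole difference between a linear and a quadratic number of coefficients.

Our examples rely on exact cancellations, their dense coefficients are small, and their sparse factors contain some long rows. We do not know whether a factor of $\Psi\otimes\Sigma$ with boundedly many entries in every row forces $\Sigma$ and $\Psi$ to have such factors too. Estimating an interleaved ordering from data is not treated here.

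## Appendices

### Appendix 1. Some lemmas

A finite nonempty interval of integers is *heavy* if both endpoints are odd, and *light* otherwise. A *box* in $\mathbb Z^d$ is a product of intervals, and its *weight* is the number of its heavy sides.

Let $S\subset\mathbb Z^d$ be finite. A subset $R$ of $S$ is *lower* if $x\in R$, $x'\in S$ and $x'\le x$ coordinatewise imply $x'\in R$. An ordered partition $S_1,\dots,S_K$ of $S$, with empty parts allowed, is *admissible* if every union $S_1\cup\dots\cup S_k$ is lower.

We define classes $\mathcal G_0\supset\mathcal G_1\supset\cdots$ of finite sets, each containing the empty set.

- $S\in\mathcal G_0$ if it has an admissible partition into boxes of weight at most one.
- $S\in\mathcal G_{j+1}$ if it has a sequence of lower subsets $\emptyset=R_0,R_1,\dots,R_L=S$ such that each step adds or removes a box of weight zero, and all $R_l$ and $S\setminus R_l$ belong to $\mathcal G_j$. We call this sequence a *walk*.

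**Lemma A.1:** *For each $j\ge0$:*

*(i) If $S$ has an admissible partition into members of $\mathcal G_j$, then $S\in\mathcal G_j$.*

*(ii) If $S\in\mathcal G_j$ and $I$ is light, then $S\times I\in\mathcal G_j$.*

*(iii) If $S\in\mathcal G_{j+1}$, then $S\times I\in\mathcal G_j$ for all sufficiently long intervals $I$.*

**Proof:** For (i), it suffices to treat two parts $S_1,S_2$. If $j=0$, concatenate their partitions. If $j\ge1$, follow the walk of $S_1$, and then the walk of $S_2$ with $S_1$ adjoined. Each resulting set and its complement is an admissible union of at most two members of $\mathcal G_{j-1}$, so induction applies.

For (ii), multiply every set in the partition or walk by $I$, and use induction.

For (iii), we may assume by (ii) that $I$ is heavy and, after an even translation, that it starts at 1. Let $R_0,\dots,R_L$ be a walk of $S$. We use induction on $j$.

*The case $j=0$.* By repeating terms, arrange that $L$ is odd and

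$$R_0\subseteq R_1\supseteq R_2\subseteq\cdots\subseteq R_L.$$

By (i) and (ii), it suffices to treat $I=\{1,\dots,L\}$, because the remainder of a longer interval is light.

Start with $R_1\times\{1\}$. Suppose that $l<L$ is odd, the layers before $l$ are full, layer $l$ equals $R_l$, and the later layers are empty. Add the following four parts in turn.

| Part added | Resulting layers $l,\ l+1,\ l+2$ |
|---|---|
| $R_{l+1}\times\{l+1,l+2\}$ | $R_l,\ R_{l+1},\ R_{l+1}$ |
| $(R_l\setminus R_{l+1})\times\{l+1\}$ | $R_l,\ R_l,\ R_{l+1}$ |
| $(S\setminus R_l)\times\{l,l+1\}$ | $S,\ S,\ R_{l+1}$ |
| $(R_{l+2}\setminus R_{l+1})\times\{l+2\}$ | $S,\ S,\ R_{l+2}$ |

This restores the same situation at $l+2$, and the process ends with $S\times I$. The layers are always decreasing lower subsets of $S$, so the partition is admissible. The first and third parts in the table belong to $\mathcal G_0$ by (ii). The other two, and the starting part, are empty or are boxes of weight at most one. Now apply (i).

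*The case $j\ge1$.* Split $I$ into consecutive pieces $I_1,\{e\},I_2$ with $e$ even. By induction, if $I$ is long enough we can choose $e$ so that the products of all $R_l$ and $S\setminus R_l$ with $I_1$ and with $I_2$ belong to $\mathcal G_{j-1}$. Write

$$[A,B,C]=(A\times I_1)\cup(B\times\{e\})\cup(C\times I_2).$$

Run through $[R_l,R_l,\emptyset]$ for $l=0,\dots,L$, then $[S,R_l,\emptyset]$ for $l=L-1,\dots,0$, and then $[S,R_l,R_l]$ for $l=1,\dots,L$. These are lower subsets of $S\times I$.

Each step adds or removes a box of weight zero, since $I_1\cup\{e\}$, $\{e\}$ and $\{e\}\cup I_2$ are light. Each set and its complement splits admissibly, along the last coordinate, into three members of $\mathcal G_{j-1}$. By (i), the sequence is a walk showing that $S\times I\in\mathcal G_j$. ■

**Lemma A.2:** *For each $m$ there is $r\ge2$ such that $\{1,\dots,2r-1\}^m$ has an admissible partition into boxes of weight at most one.*

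**Proof:** The one-point set $\mathbb Z^0$ is a box of weight zero and belongs to every $\mathcal G_j$. Applying Lemma A.1(iii) $m$ times gives heavy intervals $I_1,\dots,I_m$, starting at 1, whose product is in $\mathcal G_0$. Fixing some coordinates in its partition shows that every subproduct is also in $\mathcal G_0$.

Take $2r-1>\max_i|I_i|$. The complement of $I_i$ in $\{1,\dots,2r-1\}$ is light. Splitting each side in this way cuts the cube into $2^m$ boxes, which form an admissible partition in lexicographic order. Up to the order of the coordinates, each box is a subproduct of the $I_i$ multiplied by light intervals. Parts (ii) and (i) of Lemma A.1 finish the proof. ■

### Appendix 2. Proof of Theorem 4.1

We use the polynomial argument familiar from generic faithfulness [6]. Every cofactor of a principal submatrix of $\Lambda=\Psi\otimes\Sigma$ is a polynomial in the free parameters. Let $f$ be the product of those that are not identically zero. Then $f\ne0$ almost everywhere.

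Fix a parameter value with $f\ne0$ and an ordering $\pi$. By Section 2.1, an entry of $T^\pi$ is nonzero at this value whenever it is nonzero at some parameter value. We may therefore count different entries using different parameter values.

**A2.1. Entries within a column.** Take $\Psi=I$. The entries of $T^\pi$ within column $s$ then form the Cholesky factor of $\Sigma$ under the induced ordering. Each of the $q$ columns thus accounts for at least $\nu(\Sigma)$ nonzero entries.

**A2.2. Entries between two columns.** Let $(s,k)\in\mathcal E$. Choose the parameters so that

$$X_{\cdot s}=X_{\cdot k}+\varepsilon Y,$$

where $X_{\cdot k}$, $Y$ and the other columns are independent $N(0,\Sigma)$ vectors. The other columns can then be ignored.

For a row $t$, let $x_t$ be the later of the cells $(t,s)$ and $(t,k)$. Let $\sigma$ order the rows according to the positions of the $x_t$.

Fix $t$, and let $Q$ consist of the cells in these two columns up to and including $x_t$. Write $Q=(A\times\{k\})\cup(B\times\{s\})$ and $H=A\cap B$. Then $H$ consists of $t$ and its predecessors under $\sigma$.

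The vector $(X_{A,k},X_{B\setminus A,s},Y_H)$ is an invertible linear function of $X_Q$. As $\varepsilon\to0$, its covariance matrix tends to the positive definite block diagonal matrix with blocks $\Sigma_{A\cup B,A\cup B}$ and $\Sigma_{HH}$. Since $Y_H=(X_{H,s}-X_{H,k})/\varepsilon$, every fixed $\xi\in\mathbb R^Q$ satisfies

$$\varepsilon^2\,\xi'(\Lambda_{QQ})^{-1}\xi\longrightarrow(\xi_{H,s}-\xi_{H,k})'(\Sigma_{HH})^{-1}(\xi_{H,s}-\xi_{H,k}).$$

Suppose that the $(t,t')$ entry of $(\Sigma_{HH})^{-1}$ is nonzero, where $t'=t$ is allowed. For small $\varepsilon$, the row of $x_t$ then has a nonzero entry at the cell of row $t'$ in the other column. These pairs $(t,t')$ are exactly the nonzero positions of the Cholesky factor of $\Sigma$ under $\sigma$. So at least $\nu(\Sigma)$ nonzero entries of $T^\pi$ join columns $s$ and $k$.

**A2.3. Combining the counts.** The entries counted are distinct and $\pi$ was arbitrary. Together with (1), this gives

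$$(q+|\mathcal E|)\nu(\Sigma)\le\nu(\Psi\otimes\Sigma)\le\nu(\Psi)\nu(\Sigma)\le(q+|\mathcal E|)\nu(\Sigma),$$

which proves the first assertion.

For the second, take $q=2$ and $|\mathcal E|=1$. Rescaling $\Psi$ to a correlation matrix multiplies each cofactor by a positive number. Thus $f$ does not vanish identically on the matrices $\Gamma_\rho$, whose parameters are $-\rho$, $1$ and $1-\rho^2$. On these matrices, $f$ is a nonzero polynomial in $\rho$ over the field generated by the entries of $\Sigma$, and every exception is one of its roots. □

### Appendix 3. Proof of Theorem 4.2

Rescale $\Psi$ to have unit diagonal, and write $\Psi=LL'$ with $L$ lower triangular and with positive diagonal. The rows of $L$ are unit vectors.

For each $s$ there is $\tau=\tau(s)\ge s$ with $0<L_{\tau s}^2<1$. Indeed, if $L_{ss}<1$, take $\tau=s$. Otherwise row $s$ of $L$ is a coordinate vector, so column $s$ of $L$ equals column $s$ of $\Psi$. Since $\iota(\Psi)=0$, it has a nonzero entry below the diagonal, and this entry is a correlation. Define

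$$\lambda_s=\frac{L_{\tau s}^2}{4-\sum_{k<s}L_{\tau k}^2},\qquad\text{so that}\qquad0<\lambda_s\le\frac{L_{\tau s}^2}{3+L_{\tau s}^2}<\frac14.$$

**A3.1. The matrix $\Sigma$.** Take hubs $a_k,b_k,d_k$ for $k\le q$, with unit variances. Let $a_k$ and $b_k$ have correlation $1/2$, and let all other pairs be uncorrelated. For $\alpha\in(0,1/q)^q$, put

$$\beta_s=1-\sum_{k<s}\alpha_k-\lambda_s\alpha_s>0,\qquad z=\sum_{k=1}^q\left(\sqrt{\alpha_k}\,a_k+\sqrt{\beta_k}\,d_k\right).$$

Apply (4) with $r=1$, $\Theta=1$ and $h=p-3q$. At $\varepsilon=0$ the eigenvalues are $1/2$, $1$ and $3/2$, so they lie in $[1/4,2]$ for small $\varepsilon>0$.

For any set $A$ of hubs,

$$\operatorname{Var}\{E(z\mid A)\}=\sum_k(\xi_k\alpha_k+\zeta_k\beta_k),\qquad\xi_k\in\{0,\tfrac14,1\},\quad\zeta_k\in\{0,1\}.$$

This is an affine function of $\alpha$. If it were identically one, its constant term would force exactly one $\zeta_s$ to equal one. The coefficient of $\alpha_s$ would then be $\xi_s-\lambda_s\ne0$, a contradiction.

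Choosing $\alpha$ outside finitely many hyperplanes, we obtain $\Theta^A\ne0$ for all $A$. By (6), $\nu(\Sigma)\ge(p-3q)^2/2$.

**A3.2. The ordering.** Let $S_s$ consist of the following hub cells:

- all cells in rows $a_k$ and $b_k$, for $k<s$;
- the cells $a_s(1),\dots,a_s(s-1)$ and $b_s(\tau(s))$;
- the cells $d_k(1),\dots,d_k(k)$, for $k\le s$.

These sets increase with $s$. List $S_1$, the leaves of column 1, $S_2\setminus S_1$, the leaves of column 2, and so on. Put the remaining hub cells last.

**A3.3. The innovations.** The columns of $\tilde X=X(L^{-1})'$ are independent $N(0,\Sigma)$ vectors, and we mark their entries with a tilde. In each row, the first $s$ entries of $X$ and of $\tilde X$ span the same space. Therefore

$$\hat z:=E\{\tilde z(s)\mid S_s\}=\sum_{k<s}\sqrt{\alpha_k}\,\tilde a_k(s)+\sqrt{\alpha_s}\,\hat a+\sqrt{\beta_s}\,\tilde d_s(s),$$

where $\hat a$ is the regression of $\tilde a_s(s)$ on $\tilde a_s(1),\dots,\tilde a_s(s-1)$ and $b_s(\tau)$.

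We have $\operatorname{Cov}\{b_s(\tau),\tilde a_s(k)\}=L_{\tau k}/2$. It follows that $\hat a$ has variance $\lambda_s$ and is uncorrelated with $\tilde a_s(k)$ for $k<s$. By the choice of $\beta_s$,

$$\operatorname{Cov}\{\hat z,\tilde z(k)\}=\delta_{sk}\qquad(k\le s).$$

Put $e=\tilde y_j(s)-\sqrt\varepsilon\,\hat z$. By (4), $e$ is uncorrelated with $S_s$, and for $k\le s$,

$$\operatorname{Cov}\{e,\tilde y_{j'}(k)\}=\delta_{sk}(\delta_{jj'}+\varepsilon)-\varepsilon\delta_{sk}=\delta_{sk}\delta_{jj'}.$$

Thus $e$ is uncorrelated with every predecessor of $y_j(s)$, and $L_{ss}e$ is the innovation of that cell. It involves only $y_j(1),\dots,y_j(s)$ and hub cells, so at most $q+3q^2$ cells. Each of the $3q^2$ hub cells has a row with at most $pq$ entries. The total is at most $pq(q+3q^2)+3q^3p\le7q^3p$.

**A3.4. General $\Psi$.** Let $\Psi_0$ be what remains after deleting the variables counted by $\iota(\Psi)$. Additivity gives

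$$\nu(\Psi\otimes\Sigma)=\iota(\Psi)\nu(\Sigma)+\nu(\Psi_0\otimes\Sigma),$$

where the last term is absent if $\Psi$ is diagonal. Applying the construction to $\Psi_0$ and letting $p\to\infty$ proves (8). Finally, a diagonal $\Psi$ has $\iota(\Psi)=q=\nu(\Psi)$, while any other has $\iota(\Psi)<q\le\nu(\Psi)$. □

### Appendix 4. Proof of Theorem 4.4

**A4.1. The lower bound.** Consider a multilinear ordering. Write the row of the cell $x=(x_1,\dots,x_m)$ as $u=\bigotimes_iu_i$, normalized by $(u_i)_{x_i}=1$.

The restriction of $u$ to the line through $x$ in direction $i$ is $u_i$. So $u_i$ is supported on $x_i$ and the earlier cells of that line. Also,

$$\prod_k(\Sigma_ku_k)_{x_k}=(\Lambda u)_x=u'\Lambda u>0.$$

The restriction of $\Lambda u$ to the line is therefore a nonzero multiple of $\Sigma_iu_i$, and so $\Sigma_iu_i$ vanishes on the earlier cells.

By (2), $u_i$ is a row of the Cholesky factor of $\Sigma_i$ under the ordering induced on the line. Each of the $N/p_i$ lines in direction $i$ thus accounts for at least $\nu(\Sigma_i)$ entries. This proves (a).

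**A4.2. The matrix $\Sigma$.** Take $r$ from Lemma A.2. Let the hubs $v_1,\dots,v_{r-1},w_2,\dots,w_r$ be independent standard normal variables. Omitting undefined terms, set

$$z_k=v_{k-1}+v_k+\sqrt2\,w_k+w_{k+1}/\sqrt2\qquad(1\le k\le r).$$

Let $\Theta$ be tridiagonal, with diagonal $(1,2,\dots,2)$ and ones next to the diagonal. Define $\Sigma$ by (4), so that $p=rh+2r-2$. Its eigenvalues lie in $[1/2,2]$ for small $\varepsilon$.

Write $[a]=1$ if $a\in A$ and $[a]=0$ otherwise. Then $\Theta^A$ is tridiagonal, with

$$\Theta^A_{kk}=\Theta_{kk}-[v_{k-1}]-[v_k]-2[w_k]-\tfrac12[w_{k+1}],\qquad\Theta^A_{k,k-1}=1-[v_{k-1}]-[w_k].\tag{A1}$$

**A4.3. Every ordering of $\Sigma$ is dense.** The hubs cut an ordering into at most $2r-1$ stretches. For each $k$, choose a stretch containing at least $h/(2r)$ of the leaves $y_{kj}$, and let $A_k$ be the set of hubs before it. Any two of the sets $A_k$ are nested.

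Suppose that $\Theta^{A_k}_{kk}=0$ for all $k$. By (A1), each $k$ satisfies one of

$$\text{(R)}\quad v_k\in A_k,\ w_{k+1}\notin A_k;\qquad\qquad\text{(L)}\quad w_k\in A_k,\ v_{k-1}\notin A_k.$$

Index 1 satisfies (R) and index $r$ satisfies (L). Hence, for some $k$, index $k-1$ satisfies (R) and index $k$ satisfies (L). Then $v_{k-1}\in A_{k-1}\setminus A_k$ and $w_k\in A_k\setminus A_{k-1}$, which contradicts nesting.

So $\Theta^{A_k}_{kk}\ne0$ for some $k$. By (5), the regression coefficient between any two leaves $y_{kj},y_{kj'}$ in the chosen stretch is $\varepsilon\Theta^{A_k}_{kk}+O(\varepsilon^2)$. There are finitely many orderings, so one sufficiently small $\varepsilon$, depending on $h$ and $r$, makes all these coefficients nonzero. Since $p\le3rh$,

$$\nu(\Sigma)\ge\frac{h^2}{8r^2}\ge\frac{p^2}{72r^4}.$$

**A4.4. Light intervals are sparse.** Give level $2k-1$ to the leaves $y_{kj}$ and to $w_k$, and level $2k$ to $v_k$. For each interval $I\subseteq\{1,\dots,2r-1\}$, we order the variables with levels in $I$, regarding all variables of lower level as their predecessors.

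If $I$ is heavy, use any order. Its rows have at most $p^2$ nonzero entries.

If $I$ is light, split it into consecutive pairs and at most one even singleton, and take these pieces in increasing order. For a pair $\{2k-1,2k\}$, list $v_k$, then the leaves $y_{kj}$, then $w_k$ if it exists. For a pair $\{2k-2,2k-1\}$, list $w_k$, then the leaves $y_{kj}$, then $v_{k-1}$.

In both cases, (A1) gives $\Theta^A_{kl}=0$ for all $l\le k$, where $A$ is the set of hubs preceding those leaves. Each leaf therefore regresses on no other leaf and on at most two hubs. There are $2r-2$ hubs, so the rows of a light interval have at most $(2r+1)p$ nonzero entries.

**A4.5. Combining the boxes.** Assign to each cell its vector of levels. List the cells box by box, following the partition in Lemma A.2. Within a box $B=I_1\times\cdots\times I_m$, use the lexicographic order built from the orders in A4.4.

Let $x$ be a cell of $B$. Let $u_i$ and $P_i$ be the row and the predecessor set of $x_i$ in the order chosen for $I_i$. We check that $u=\bigotimes_iu_i$ satisfies (2). Clearly $u_x=1$.

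Suppose that $x'\ne x$ lies in the support of $u$. Then $x_i'\in P_i\cup\{x_i\}$ for all $i$, so the level vector of $x'$ is at most the top corner of $B$. By admissibility, $x'$ lies in $B$ or in an earlier box. If it lies in $B$, it is lexicographically earlier than $x$. In either case $x'$ precedes $x$.

Suppose next that $(\Lambda u)_{x'}\ne0$. Then $x_i'\notin P_i$ for all $i$, so the level vector of $x'$ is at least the bottom corner of $B$. By admissibility, $x'$ does not lie in an earlier box. If it lies in $B$, it is not lexicographically earlier than $x$. So $x'$ does not precede $x$.

Thus $u$ is the row of $x$, and the ordering is multilinear. The number of nonzero entries contributed by a box is the product of the counts for its sides. At most one side is heavy, so this is at most $(2r+1)^mp^{m+1}$. There are at most $(2r-1)^m$ boxes, and $r$ depends only on $m$. This proves (b) with $c_m=1/(72r^4)$ and $C_m=(2r)^{2m}$. □
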